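# An Exact Threshold for Preconditioned Lasso Algorithms with Two Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned Lasso algorithms multiply the design $X$ and the response $y$ by matrices $P_X$ and $P_y$, with the aim of recovering the signed support when correlations defeat the Lasso. We determine what the best pair computed from $X$ can achieve. For block-correlated Gaussian designs with $p$ covariates, of which $k=p^{o(1)}$ are active, a violated irrepresentable condition cannot be repaired with $P_X=P_y$ and $n\le p^{1-c}$ observations. For coefficients of similar magnitude, two different matrices repair it with $n$ of order $\sqrt{kp\log p}$. We find the threshold, including its constant, for every prescribed width of the range of successful penalties. An explicit pair that leaves $X$ untouched attains it, and below it every pair fails. The construction extends to arbitrary well-conditioned covariances.

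## 1 Introduction

Consider variable selection in the linear model
$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
where $X$ is $n\times p$ and $\beta^*$ has support $S$ of size $k$. The Lasso reliably recovers the signs of $\beta^*$ only under the irrepresentable condition, which correlated covariates can violate at every sample size [14, 16]. Several algorithms respond by transforming the data first:
$$\text{Preconditioned Lasso:}\quad \hat\beta\in\operatorname{argmin}_\beta\ \frac1{2n}\|P_yy-P_XX\beta\|_2^2+\lambda\|\beta\|_1.\tag{2}$$

Wauthier, Jojic and Jordan [15] formulated this class. They proposed to score each member by the ratio $\lambda_u/\lambda_l$ between the endpoints of the interval of successful penalties. Their comparisons concern three algorithms, on problems that already satisfy the irrepresentable condition. This leaves open the question that motivates preconditioning. When the Lasso fails, which pair $(P_X,P_y)$ is best, what ratio does it attain, and how many observations does it need?

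We answer this question for pairs computed from the design. The answer depends on the freedom, built into Eq. (2), to take $P_X\ne P_y$. Our contributions are as follows.

1. For every well-conditioned Gaussian design, an explicit $P_y$ replaces the irrepresentable condition by one that holds automatically when the nonzero coefficients have similar magnitudes. For $k\le (p/\log p)^{1/3}$ it needs $O(\sqrt{kp\log p})$ observations.
2. For block-correlated designs, we find the exact sample size at which a given ratio becomes attainable. The lower bound covers all pairs, with arbitrary dependence on $X$.
3. In the same model, every pair with $P_X=P_y$ fails for $n\le p^{1-c}$. Thus the second matrix lowers the exponent of $p$ from $1$ to $1/2$.

Section 2 reviews earlier algorithms and introduces ours. Section 3 sets up the comparison, Section 4 treats general covariances, and Section 5 solves the block model. Full proofs follow in the supplementary material.

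## 2 Preconditioned Lasso Algorithms

Throughout, $X=Z\Sigma^{1/2}$, where $Z$ has independent standard Gaussian entries and $\Sigma$ is a positive definite correlation matrix. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms.

**Huang and Jojic [4] (HJ).** Here $P_X=P_y$ projects away the leading left singular vectors of $X$.

**Jia and Rohe [6] (JR).** Here $P_X=P_y=(XX^\top)^{-1/2}$, with a pseudo-inverse if needed. This orthogonalizes the columns when $n\ge p$. For $n<p$, they verify the irrepresentable condition when the whitened design is uniform on the Stiefel manifold.

**Paul et al. [10] (PBHT).** Here $P_X=I$, and $P_y$ projects onto a subspace selected using $y$.

**Response inflation (RI).** Given a $p\times p$ matrix $H$ and a scale $\lambda_0>0$, we propose
$$P_X=I,\qquad P_y=I+n\lambda_0Q_H,\qquad Q_H=\frac{ZHZ^\top-\operatorname{tr}(H)I}{n^2}.\tag{3}$$
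This pair is computed from $X$ and $\Sigma$, without looking at $y$. Perturbations of the identity by weighted outer products also appear in ellipsoid fitting [11], where about $n^2$ constraints are fitted in dimension $n$.

**Other work.** The recent study [9] of left transforms applies the same matrix to $X$ and $y$. The lower bounds of [7] concern right multiplication of $X$. Two-stage selectors such as [5] also relax the irrepresentable condition, and need fewer observations than RI. They lie outside the class whose limits we study. We know of no earlier optimality result over all pairs $(P_X,P_y)$.

## 3 Comparative Framework

### 3.1 Conditions for signed support recovery

Put $M=P_X^\top P_X/n$ and $N=P_X^\top P_y/n$. A vector $\hat\beta$ with the signs of $\beta^*$ solves Eq. (2) if and only if $u=Ny-MX\hat\beta$ satisfies
$$X_S^\top u=\lambda\operatorname{sgn}(\beta_S^*),\qquad \|X^\top u\|_\infty\le\lambda.\tag{4}$$
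For $j\notin S$, padding vectors with zeros, define
$$\mu_j=\Sigma_{jS}\Sigma_{SS}^{-1}\operatorname{sgn}(\beta^*_S),\qquad a_j=\Sigma^{1/2}(e_j-\Sigma_{SS}^{-1}\Sigma_{Sj}).\tag{5}$$
The irrepresentable condition is $\max_j|\mu_j|<1$. We have $\|a_j\|\le1$, and $a_j\perp\Sigma^{1/2}\delta$ whenever $\delta$ is supported on $S$. The equality in Eq. (4) implies
$$X_j^\top u=\lambda\mu_j+a_j^\top Z^\top u.\tag{6}$$
So if $|\mu_j|>1$, the vector $u$ must correlate with $Za_j$, which is independent of $(X_S,y)$.

### 3.2 Comparisons

The conditions above are convex in $(\hat\beta,\lambda)$. Hence the penalties for which some solution has the correct signs form an interval. A pair *attains ratio* $\rho\ge1$ if this interval contains $[\lambda,\rho\lambda]$ for some $\lambda>0$. Ratio $1$ means that recovery is possible at all. In our positive results the solution is also unique.

A pair is *design-based* if it is a function of $X$, the model parameters and independent randomness. This includes HJ, JR and RI. Some restriction of this kind is needed, since a $P_y$ that depends freely on $y$ can turn $y$ into any vector.

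## 4 General Comparisons

The Lasso shrinks the active coefficients, and correlated inactive variables enter to explain what is left over. RI cancels this shrinkage in advance.

**Theorem 1.** *For $\kappa\ge1$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. Let the spectrum of $\Sigma$ lie in $[1/\kappa,\kappa]$. Suppose $\omega>0$ satisfies $\|\beta^*\|^2+\sigma^2\le\kappa k\omega^2$ and*
$$\big\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\big(\operatorname{sgn}(\beta^*_S)-\beta^*_S/\omega\big)\big\|_\infty\le1-\eta.\tag{7}$$
*Suppose also that $\lambda>0$ and*
$$n\ge C\max\{\sqrt{kp\log p},\,k^2\log p\},\qquad C\sigma\sqrt{\frac{\log p}{n}}\le\lambda\le\frac{\min_{i\in S}|\beta^*_i|}{C\sqrt k}.$$
*Then, with probability at least $1-C/p$, RI with $H=\Sigma^{-1}/\omega$ and $\lambda_0=\lambda$ has a unique solution, and its signs are those of $\beta^*$.*

The proof rests on the approximation $a^\top Z^\top Q_Hy\approx a^\top H\Sigma^{1/2}\beta^*$. It lets us prescribe the last term of Eq. (6), at the price of noise of order $\|H\|_F\sqrt{\operatorname{Var}(y_1)}/n$ in every coordinate.

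**Remarks.** If all nonzero coefficients have magnitude $\omega$, the left side of Eq. (7) is zero, however badly the irrepresentable condition fails. The preconditioner uses neither the support nor the signs. Section 5 shows that the rate $\sqrt{kp\log p}$ is optimal, and that at this rate some restriction on magnitudes is necessary.

## 5 Model-Based Comparisons

### 5.1 Generative model

Fix a positive definite $d\times d$ correlation matrix $\Sigma_0$, a finite set $\mathcal V\subset\mathbb R^d\setminus\{0\}$ of coefficient patterns, and $\sigma\ge0$. Let $p=md$ and $\Sigma=I_m\otimes\Sigma_0$.

To generate $\beta^*$, choose $q$ of the $m$ blocks uniformly at random. Independently give each chosen block a uniform pattern from $\mathcal V$, multiplied by a uniform sign. Thus $k\asymp q$. We take limits with
$$p\to\infty,\qquad q\to\infty,\qquad q=p^{o(1)}.$$

For $v\in\mathcal V$ and $j\notin\operatorname{supp}v$, define $\mu_{v,j}$ and $a_{v,j}$ by Eq. (5), with $(\Sigma_0,v)$ in place of $(\Sigma,\beta^*)$. We assume that the irrepresentable condition fails:
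$$\mu_*=\max_{v,j}|\mu_{v,j}|>1.$$

### 5.2 The optimal pair

Define a quadratic program over $d\times d$ matrices,
$$\Phi(\rho)=\min\Big\{\|H\|_F^2:\ \big|a_{v,j}^\top H\Sigma_0^{1/2}v+t\mu_{v,j}\big|\le t\ \text{ for all }v,j\text{ and }t\in\{1,\rho\}\Big\}.\tag{8}$$
Its value lies in $(0,\infty]$. Let $s_0^2$ be the average of $v^\top\Sigma_0v$ over $\mathcal V$, and put
$$n_*(\rho)=\sqrt{2s_0^2\,\Phi(\rho)\,qm\log p}.$$

**Theorem 2.** *Fix $\rho\ge1$ and $\varepsilon\in(0,1)$.*

*(a) If the constraints in Eq. (8) can be met strictly and $n\ge(1+\varepsilon)n_*(\rho)$, then an RI pair attains ratio $\rho$ with probability tending to one.*

*(b) If $n\le(1-\varepsilon)n_*(\rho)<\infty$, then every design-based pair attains ratio $\rho$ with probability tending to zero. If $\Phi(\rho)=\infty$, the same holds whenever $n=O(\sqrt{qp\log p})$.*

We outline part (b). The matrix $M$ is positive semidefinite, and after its top eigenvalues are trimmed it acts on the active blocks like a multiple of the identity. Any repair must therefore come from the traceless matrix left after subtracting a multiple of $M$ from $N$. That matrix is chosen without knowledge of $S$, so it must nearly satisfy Eq. (8) in almost every block. This forces its Frobenius norm to be large, and a large norm creates false positives among the inactive blocks.

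### 5.3 Equal matrices and the largest ratio

**Theorem 3.** *Let $n\le p^{1-c}$ for a fixed $c>0$, and let $P_X$ be design-based. Each of the following holds with probability tending to one.*

*(a) With $P_y=P_X$, no penalty recovers the signed support.*

*(b) For fixed $\rho>\rho_{\max}:=(\mu_*+1)/(\mu_*-1)$, no $P_y$ attains ratio $\rho$, even if it depends on $y$.*

Part (a) covers the Lasso, HJ and JR. Part (b) also covers PBHT.

**Consequences for equal magnitudes.** Suppose $\mathcal V\subset\{0,\pm1\}^d$. With $H=\Sigma_0^{-1}/\omega$, the constraints in Eq. (8) read $|t-1/\omega|\,|\mu_{v,j}|\le t$. They hold strictly if
$$\rho(1-1/\mu_*)<1/\omega<1+1/\mu_*,$$
and such an $\omega$ exists for every $\rho<\rho_{\max}$. So for every $\Sigma_0$ with $\mu_*>1$, Theorems 2 and 3 determine the attainable ratios throughout $n\le p^{1-c}$, apart from boundary cases.

**Consequences for unequal magnitudes.** If $v$ attains $\mu_*$, Eq. (8) forces $|a_{v,j}^\top H\Sigma_0^{1/2}v|\in[\mu_*-1,\mu_*+1]$ for the corresponding $j$. If $\mathcal V$ also contains $Lv$ with $L>\rho_{\max}$, then $\Phi(1)=\infty$.

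**Example.** Take the block used for illustration in [6]: two independent variables, each with correlation $0.6$ to a third, and $v=(1,1,0)$. Then $\mu_*=1.2$, $\|a_{v,3}\|^2=0.28$ and $s_0^2=2$. Hence $\Phi(\rho)=\rho^2/14$ for $\rho\le11$, and
$$n_*(\rho)=\rho\sqrt{kp\log p/21}.$$
Below $n_*(1)$, no design-based pair recovers the signs. Above it, the best ratio is asymptotically $\min\{n/n_*(1),\,11\}$, up to $n=p^{1-c}$. Equal matrices fail throughout this range.

## 6 Conclusions

In the block model, the criterion of [15] can be optimized exactly over all design-based preconditioners. The optimum changes only the response, and it needs about the square root of the sample size that equal matrices require. The exact constant remains open for covariances that are not block diagonal and for polynomially large $k$.

---

# Supplementary Material

## A Gaussian Estimates

Constants $C$ may change from line to line. Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $cI$. For any square $B$, with probability at least $1-2e^{-t}$,
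$$|g^\top Bg'-c\operatorname{tr}B|\le\sqrt{2(1+c^2)t}\,\|B\|_F+2t\|B\|.\tag{9}$$
This is the Gaussian chaos inequality [2, Example 2.12], applied to a quadratic form with variance at most $(1+c^2)\|B\|_F^2$ and operator norm at most $\|B\|$.

Taking a net of the sphere in Eq. (9) shows that a standard Gaussian matrix $Y$ with $K$ columns satisfies
$$\mathbb E\|Y^\top BY-\operatorname{tr}(B)I\|\le C(\sqrt K\|B\|_F+K\|B\|).\tag{10}$$
We also use the classical inequalities of Anderson, Slepian and Sudakov–Fernique, and standard bounds on Gaussian singular values [13].

## B Proofs of the Positive Results

In this section $\zeta=\Sigma^{1/2}\beta^*$, $s^2=\|\zeta\|^2+\sigma^2$ and $\psi=\sqrt{\log p/n}$.

**Lemma 1.** *Let $\|a\|\le1$, $t\le3\log p$ and $n\ge C\log p$. With probability at least $1-2e^{-t}-Cp^{-3}$,*
$$|a^\top Z^\top Q_Hy-a^\top H\zeta|\le(1+C\psi)\,\chi\,\frac{s\|H\|_F\sqrt{2t}}{n}+C\psi s\|H\|,$$
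*where $\chi=1$ if $a\perp\zeta$, and $\chi=\sqrt2$ otherwise.*

*Proof.* Assume $\|a\|=1$. Let $\Pi$ project onto $\operatorname{span}(a,\zeta)$, and put $Z_1=Z\Pi$, $Z_2=Z-Z_1$ and $g=Za$. Condition on $(Z_1,w)$, which determines $g$ and $y$. With probability $1-Cp^{-3}$,
$$\|g\|\le(1+C\psi)\sqrt n,\qquad \|y\|\le(1+C\psi)s\sqrt n,$$
$$\|Z_1^\top g/n-a\|\le C\psi,\qquad\|Z_1^\top y/n-\zeta\|\le C\psi s,$$
and the cosine $c$ between $g$ and $y$ is $O(\psi)$ if $a\perp\zeta$. Now expand
$$a^\top Z^\top Q_Hy=n^{-2}\big[g^\top(Z_1+Z_2)H(Z_1+Z_2)^\top y-\operatorname{tr}(H)\,g^\top y\big].$$

The term with two factors $Z_1$ equals $a^\top H\zeta+O(\psi s\|H\|)$. The two mixed terms are centered Gaussians with standard deviation $O(s\|H\|/\sqrt n)$, so they are $O(\psi s\|H\|)$ with probability $1-Cp^{-3}$. The part $\operatorname{tr}(\Pi H)$ of the trace contributes $O(s\|H\|/n)$.

What remains is $\|g\|\|y\|/n^2$ times a centered form as in Eq. (9), with $B=(I-\Pi)H(I-\Pi)$. That inequality finishes the proof. ∎

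For RI we use the primal–dual construction of [14]. Let $\hat\beta$ be supported on $S$, with
$$\delta:=\hat\beta_S-\beta_S^*=(X_S^\top X_S/n)^{-1}\big[X_S^\top(w/n+\lambda_0Q_Hy)-\lambda\operatorname{sgn}(\beta^*_S)\big].$$
Then $u=w/n+\lambda_0Q_Hy-X_S\delta/n$ satisfies the equality in Eq. (4).

If $n\ge Ck\log p$, then with probability $1-C/p$ we have $\|(X_S^\top X_S/n)^{-1}\|\le C$ and, for all $i\in S$ and $j\notin S$,
$$|X_i^\top w|+|(Za_j)^\top w|\le Cn\sigma\psi,\qquad |(Za_j)^\top X_i|\le Cn\psi.$$
Together with Eq. (6), this gives, simultaneously for all $\lambda$,
$$\|\delta\|\le C\big(\sqrt k(\lambda+\sigma\psi)+\lambda_0\|X_S^\top Q_Hy\|\big),\tag{11}$$
$$|X_j^\top u-\lambda\mu_j-\lambda_0a_j^\top Z^\top Q_Hy|\le C\psi(\sigma+\sqrt k\|\delta\|).\tag{12}$$
If $\|\delta\|<\min_{i\in S}|\beta^*_i|$ and $|X_j^\top u|<\lambda$ for all $j\notin S$, then $\hat\beta$ is the unique solution and has the correct signs.

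### B.1 Proof of Theorem 1

We have $\|H\|\le\kappa/\omega$, $\|H\|_F\le\kappa\sqrt p/\omega$ and $s\le\kappa\omega\sqrt k$. Apply Lemma 1 with $t=2\log p$ to every $a_j$ and every $\Sigma^{1/2}e_i$, $i\in S$. By the assumption on $n$, all errors are at most $\eta/4$. The main terms are
$$e_i^\top\Sigma^{1/2}H\zeta=\beta_i^*/\omega,\qquad a_j^\top H\zeta=-\Sigma_{jS}\Sigma_{SS}^{-1}\beta_S^*/\omega.$$
Thus $\|X_S^\top Q_Hy\|=O(\sqrt k)$, and Eq. (11) gives $\|\delta\|=O(\sqrt k\lambda)$.

If the constant in the theorem is large enough, then $\|\delta\|<\min_{i\in S}|\beta_i^*|$ and the right side of Eq. (12) is at most $\eta\lambda/4$. Eq. (7) now yields $|X_j^\top u|\le(1-\eta/2)\lambda$. ∎

### B.2 Proof of Theorem 2(a)

By convexity there is a strictly feasible $H_0$ with $\|H_0\|_F^2\le(1+\varepsilon/2)\Phi(\rho)$. Take $H=I_m\otimes H_0$ and $\lambda_0=n^{-1/4}$. Condition on $\beta^*$. By the law of large numbers we may assume $s^2=(1+o(1))qs_0^2$.

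For the $qd$ indices in active blocks, use Lemma 1 with $t=\log(qd)+\sqrt{\log p}=o(\log p)$. All these errors are $o(1)$. Consequently, uniformly over $\lambda\in[\lambda_0,\rho\lambda_0]$, we have $\|\delta\|=O(\sqrt k\lambda_0)\to0$, and the right side of Eq. (12) is $o(\lambda_0)$. Strict feasibility at $1$ and $\rho$ extends to $[1,\rho]$ with a uniform margin. Hence $|X_j^\top u|<\lambda$ for $j\notin S$ in active blocks.

In inactive blocks, $\mu_j=0$, $a_j^\top H\zeta=0$ and $a_j\perp\zeta$. Lemma 1 with $t=(1+\varepsilon/2)\log p$ and a union bound give
$$|X_j^\top u|\le\lambda_0\Big(\frac{1+\varepsilon/2}{1+\varepsilon}+o(1)\Big)<\lambda.\qquad∎$$

## C Proofs of the Negative Results

A preconditioner can ignore observations, so we may increase $n$ when proving impossibility. We therefore assume $\sqrt p\le n\le p^{1-c}$.

Let $Z_b$ be the $n\times d$ block $b$ of $Z$. Let $A$ be the randomly ordered list of active blocks, let $K=qd$, and let $Z_A$ be the corresponding $n\times K$ matrix. Write $X\beta^*=Z_A\zeta$, where now $\zeta\in\mathbb R^K$ has blocks $\zeta_b=\Sigma_0^{1/2}\beta_b^*$. Then $\zeta$ is independent of $(X,w,A)$, and $\|\zeta\|^2\asymp q$.

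Call a quantity *blind* if it depends only on $X$, $w$ and the randomness of the preconditioner. The implied constants in $O_P$ and $o_P$ never depend on $\lambda$ or $\hat\beta$. Averaging over $A$ and using $\|Z\|^2=O_P(p)$ shows that every blind matrix $B$ satisfies
$$\|BZ_A\|_F=O_P(\sqrt q\,\|B\|_F).\tag{13}$$

We use the following device twice. Permute the blocks uniformly at random, independently of everything else. Let $A_1,\dots,A_G$ be the first $G=\lfloor m/(2q)\rfloor$ consecutive groups of $q$ blocks, and call the remaining blocks *spare*. Given all blind quantities, each $A_\ell$ has the law of $A$. Unconditionally, the matrices $Z_{A_\ell}$ and the spare blocks are independent standard Gaussian matrices.

### C.1 Four lemmas

Write $\Delta(E;Y)=Y^\top EY-\operatorname{tr}(E)I$.

**Lemma 2.** *There is $\tau=p^{o(1)}\sqrt{n/p}$ such that every blind $n\times n$ matrix $E$ satisfies the following.*

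*(a) If $E\succeq0$, $\operatorname{tr}E=1$ and $\|E\|\le1/r$, where $r\ge K$, then $\|Z_A^\top EZ_A-I\|=O_P(\sqrt{K/r}+\tau)$.*

*(b) $\|\Delta(E;Z_A)\zeta\|=O_P(q\|E\|_F+\sqrt q\,\tau\|E\|_*)$.*

*(c) $\sqrt q\|E\|_F=O_P(\|EZ_A\zeta\|)$. If $\|E\|\le o(1)\|E\|_F$, then $\|EZ_A\zeta\|=(1+o_P(1))\|E\|_F\|\zeta\|$.*

*Proof.* Let $Y$ be an independent $n\times K$ standard Gaussian matrix. We claim that if $F$ is a fixed function, $1$-Lipschitz in Frobenius norm, and $\|E\|_*\le1$, then
$$|\mathbb EF(\Delta(E;Z_A))-\mathbb EF(\Delta(E;Y))|\le\tau.\tag{14}$$
Indeed, the difference is at most
$$\mathbb E\sup_{\|B\|_*\le1}\frac1G\sum_\ell\big[F(\Delta(B;Z_{A_\ell}))-\mathbb EF(\Delta(B;Y))\big].$$
Apply Gaussian symmetrization and the Sudakov–Fernique inequality, as in [1]. With independent standard Gaussian $K\times K$ matrices $\Gamma_\ell$, this is at most
$$\frac CG\,\mathbb E\sup_{\|B\|_*\le1}\sum_\ell\langle\Gamma_\ell,\Delta(B;Z_{A_\ell})\rangle=\frac CG\,\mathbb E\Big\|\sum_\ell\big(Z_{A_\ell}\Gamma_\ell Z_{A_\ell}^\top-\operatorname{tr}(\Gamma_\ell)I\big)\Big\|.$$
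Eq. (10), applied to the block-diagonal matrix of the $\Gamma_\ell$, bounds this by
$$C\big(K\sqrt{n/G}+n\sqrt{K+\log p}/G\big)=:\tau.$$
The same argument applies to $-F$, proving Eq. (14).

For (a), take $F$ to be the operator norm, and use Eq. (10) with $\|E\|_F^2\le1/r$.

For (b), condition on $\zeta$ and take $F(D)=\|D\zeta\|/\|\zeta\|$. Apply Eq. (14) to $\tau E/(\sqrt q\|E\|_F+\tau\|E\|_*)$, and use $\mathbb E_Y\|\Delta(E;Y)\zeta\|^2\le2K\|E\|_F^2\|\zeta\|^2$.

For (c), let $B=E^\top E/\|E\|_F^2$. The ratio $\|EZ_A\zeta\|^2/(\|E\|_F^2\|\zeta\|^2)$ is a $1$-Lipschitz function of $\Delta(B;Z_A)$. With $Y$ in place of $Z_A$, it has the law of $g^\top Bg$. This variable has mean $1$ and variance at most $2\|B\|$, so Eq. (14) gives the second claim.

Also $\mathbb Ee^{-xg^\top Bg}\le(1+2x)^{-1/2}$, so $\mathbb P(g^\top Bg\le t)\le\sqrt{et}$. Applying Eq. (14) to a linear cutoff shows that the ratio is at most $t$ with probability at most $\sqrt{2et}+\tau/t$. This gives the first claim. ∎

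Set $\xi=(\log p)^{-1/4}$ and $r=\lceil K/\xi^2\rceil$. The next lemma is a standard fact about random polytopes [8].

**Lemma 3.** *With probability tending to one, $\|u\|\le C\xi^2\|X^\top u\|_\infty$ for all $u$.*

*Proof.* Take one column from each block. For a fixed unit vector $u$, all $m$ inner products are at most $\sqrt{c\log p}$ in absolute value with probability at most $\exp(-p^{1-c/2-o(1)})$. Take a union bound over a $p^{-1}$-net of the sphere, which has $\exp(O(n\log p))$ points. All columns have norm at most $p$ with probability tending to one, so passing from the net to the sphere costs at most $1$. ∎

**Lemma 4.** *If $n^2/(p\log p)\to\infty$, then simultaneously for all $E$,*
$$\sum_{b=1}^m\|\Delta(E;Z_b)\|_F^2\le(1+o_P(1))\,n^2\|E\|_F^2.$$

*Proof.* We follow the decoupling argument of [13, Theorem 5.62]. Let $Y_b$ have the $d^2$ columns $\operatorname{vec}(z_{bi}z_{bj}^\top-\mathbf 1_{i=j}I)$, where $z_{bi}$ are the columns of $Z_b$. Put $Y=[Y_1,\dots,Y_m]$. We must show $\|Y\|^2\le(1+o_P(1))n^2$.

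Split $Y^\top Y=\mathcal D+\mathcal O$ into its block-diagonal and off-diagonal parts. Concentration of the products $z_{bi}^\top z_{bj}$ gives $\mathbb E\|\mathcal D-n^2I\|=O(n^{3/2}\sqrt{\log p})$. Averaging over random subsets $J$ of blocks gives
$$\mathbb E\|\mathcal O\|\le4\max_J\mathbb E\|Y_J^\top Y_{J^c}\|.$$

Given $Y_{J^c}$, the matrices $B_b=Y_{J^c}^\top Y_bY_b^\top Y_{J^c}$, $b\in J$, are independent and positive semidefinite, of dimension $O(p)$. For such matrices [12],
$$\mathbb E\Big\|\sum B_b\Big\|\le C\Big(\Big\|\sum\mathbb EB_b\Big\|+\log p\ \mathbb E\max_b\|B_b\|\Big).$$
Since $\mathbb EY_bY_b^\top\preceq CI$, the first term is at most $Cm\|Y_{J^c}\|^2$.

Next, $\|B_b\|\le\sum_{b'\ne b}\|Y_{b'}^\top Y_b\|_F^2$. Given $Z_b$, these summands are independent. By Eq. (9), their means are at most $C\|Y_b\|_F^2$ and their fourth moments at most $C\|Y_b\|_F^8$. Bounding the maximum of the centered sums by their fourth moments gives
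$$\mathbb E\max_b\|B_b\|\le Cmn^2+C(m\cdot m^2n^8)^{1/4}\le Cmn^2.$$
Hence $(\mathbb E\|\mathcal O\|)^2\le C(m\,\mathbb E\|\mathcal O\|+mn^2\log p)$, and $\mathbb E\|\mathcal O\|=o(n^2)$. ∎

The last lemma caps large eigenvalues, as does the trim transform of [3]. Here this is only a device for the proof.

**Lemma 5.** *Let $M\succeq0$ and $h\in\mathbb R^n$ be blind. There are blind matrices $T,\hat M$ and a blind scalar $c_M\ge0$ such that*
$$\|T\|\le1,\quad Th=0,\quad\operatorname{rank}(I-T)\le r,\quad TM=c_M\hat M,\quad\|\hat M\|_*\le1,\quad\operatorname{tr}\hat M\ge\tfrac12,$$
$$\|Z_A^\top(I-T)\|=O_P(\sqrt r),\quad\|Z_A^\top\hat MZ_A-I\|=O_P(\xi),\quad\|\hat MZ_A\|=O_P(r^{-1/2}).$$

*Proof.* Let $m_r$ be the $r$th largest eigenvalue of $M$. Put $W=f(M)$, where $f(x)=\min(1,m_r/x)$ for $x>0$ and $f(0)=1$. Let $e$ be the unit vector along $Wh$, or zero if $Wh=0$. Set $T=(I-ee^\top)W$.

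Then $Th=0$, and the range of $I-T$ lies in a blind $r$-dimensional subspace. Lemma 2(a), applied to the projection onto that subspace divided by $r$, bounds $Z_A^\top(I-T)$.

If $m_r=0$, then $TM=0$. Take $c_M=0$ and $\hat M=I/n$, and apply Lemma 2(a).

Otherwise put $c_M=\operatorname{tr}(WM)$, $\tilde M=WM/c_M$ and $\hat M=(I-ee^\top)\tilde M$. The matrix $\tilde M$ is positive semidefinite, with trace $1$ and norm at most $1/r$. So $\operatorname{tr}\hat M\ge1-1/r$, and Lemma 2(a) gives $\|Z_A^\top\tilde MZ_A-I\|=O_P(\xi)$. By Eq. (13), $\|Z_A^\top ee^\top\tilde MZ_A\|=O_P(q/r)$. Finally, $\|\hat MZ_A\|^2\le\|\tilde M\|\,\|Z_A^\top\tilde MZ_A\|$. ∎

We record two consequences. If $\|X^\top u\|_\infty\le C\lambda$, then Lemmas 3 and 5 give
$$\|u\|=O_P(\xi^2\lambda),\quad\|Z_A^\top u\|=O(\sqrt q\lambda),\quad\|Z_A^\top(u-Tu)\|=O_P(\xi\sqrt q\lambda).\tag{15}$$
Also, if $\delta$ is supported on $S$, then $X\delta=Z_A\theta$, where $\theta_b=\Sigma_0^{1/2}\delta_b$. For a block $b$ carrying the pattern $\pm v$,
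$$a_{v,j}^\top\theta_b=0.\tag{16}$$

### C.2 Proof of Theorem 3

Fix $L<\mu_*$ and a blind vector $h$. We claim that, with probability tending to one, there are no $\lambda>0$ and $\delta$ supported on $S$ for which $u=h+MX\delta$ satisfies
$$X_S^\top u=\lambda\operatorname{sgn}(\beta_S^*),\qquad\|X^\top u\|_\infty\le L\lambda.$$

For such a vector, $Tu=\hat MZ_A\theta$ with $\theta$ satisfying Eq. (16). Lemma 5 and Eq. (15) give first $\|\theta\|=O_P(\sqrt q\lambda)$, and then
$$\|Z_A^\top u-\theta\|=O_P(\xi\sqrt q\lambda).$$
With probability tending to one, a fixed positive fraction of the active blocks carry a pattern attaining $\mu_*$. In each of them, Eqs. (6) and (16) give $\|Z_b^\top u-\theta_b\|\ge(\mu_*-L)\lambda$. This is a contradiction, which proves the claim.

For (a), we have $N=M$, so take $h=Mw$ and $L=1$.

For (b), subtract the vector $u$ at penalty $\lambda$ from the one at penalty $\rho\lambda$. The term $Ny$ cancels. Apply the claim with $h=0$, penalty $(\rho-1)\lambda$, and $L=(\rho+1)/(\rho-1)<\mu_*$. ∎

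### C.3 Proof of Theorem 2(b)

It suffices to treat $n=\lfloor(2s_0^2\Phi'qm\log p)^{1/2}\rfloor$ for a fixed $\Phi'\in(0,\Phi(\rho))$. Then $n=p^{1/2+o(1)}$, and Lemma 4 applies because $q\to\infty$.

Choose $\Phi''\in(\Phi',\Phi(\rho))$ and $\gamma\in(\max\{\Phi'/\Phi'',1/2\},1)$, and put $\nu=(1-\gamma)/7$. By compactness there is $\eta>0$ such that $\|H\|_F^2\ge\Phi''$ whenever $H$ satisfies the constraints of Eq. (8) with right side $t+\eta$.

Steps 1 and 2 take place on the event that ratio $\rho$ is attained, at penalties $\lambda$ and $\rho\lambda$.

**Step 1: isolating the part of $N$ that matters.** Apply Lemma 5 with $h=Nw$. Put
$$\alpha=\operatorname{tr}(TN)/\operatorname{tr}\hat M,\qquad E=TN-\alpha\hat M.$$
The matrix $E$ is blind and traceless. At either penalty,
$$Tu=EZ_A\zeta+\hat MZ_A\theta,\tag{17}$$
where $\theta$ corresponds to $\delta=\alpha\beta^*-c_M\hat\beta$ and so satisfies Eq. (16).

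Let $R=\lceil np^{-\nu}\rceil$. Let $\Pi$ project onto the orthogonal complement of the range of $I-T$ and of the top $R$ left singular vectors of both $E$ and $\hat M$. Put $E_1=\Pi E$ and $E_0=E-E_1$. Then
$$\operatorname{rank}E_0\le3R,\qquad\|E_1\|^2\le\|E\|_F^2/R,\qquad\|\Pi\hat M\|_F^2\le1/R.\tag{18}$$

Write $f_i=\sqrt q\|E_i\|_F$. Multiply Eq. (17) by $I-\Pi$ and by $\Pi$. Lemma 2(c), Lemma 5 and Eqs. (13), (15) and (18) yield
$$f_0=O_P(\xi^2\lambda+\|\theta\|/\sqrt r),\qquad f_1=O_P(\xi^2\lambda+\|\theta\|\sqrt{q/R}).\tag{19}$$

Since $\operatorname{tr}E=0$,
$$Z_A^\top EZ_A\zeta=\Delta(E_0;Z_A)\zeta+\Delta(E_1;Z_A)\zeta.$$
The first term is $O_P(\sqrt qf_0)$ by Lemma 2(b), because $\tau\sqrt R=p^{-\nu/2+o(1)}$.

Split the second term into diagonal and off-diagonal blocks. The signs of the $\zeta_b$ are independent. Hence, given the blind quantities, the off-diagonal part has mean squared norm at most $C(q/m)^2\|Z^\top E_1Z\|_F^2$. It is therefore $O_P(\sqrt qf_1)$.

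The diagonal part is $(H_b\zeta_b)_{b\in A}$, where $H_b=\Delta(E_1;Z_b)$. Its mean squared norm is at most $C(q/m)\sum_b\|H_b\|_F^2$. By Lemma 4 and $n^2\asymp qm\log p$, it is $O_P(\sqrt qf_1/\xi^2)$.

Now multiply Eq. (17) by $Z_A^\top$. Lemma 5 and Eq. (15) give
$$\|Z_A^\top u-(H_b\zeta_b)_{b\in A}-\theta\|=O_P\big(\xi\sqrt q\lambda+\xi\|\theta\|+\sqrt q(f_0+f_1)\big).$$
Substituting Eq. (19), and using the bounds on $Z_A^\top u$ and the diagonal part, we find $\|\theta\|\le O_P(\sqrt q\lambda)+o_P(1)\|\theta\|$. Consequently
$$\|\theta\|=O_P(\sqrt q\lambda),\qquad f_0+f_1=O_P(\xi\lambda),\tag{20}$$
$$\|Z_A^\top u-(H_b\zeta_b)_{b\in A}-\theta\|=O_P(\xi\sqrt q\lambda).\tag{21}$$

**Step 2: almost every block must be repaired.** Say that $(b,v)$ is *served at* $\lambda$ if
$$|a_{v,j}^\top H_b\Sigma_0^{1/2}v+t\lambda\mu_{v,j}|\le(t+\eta)\lambda\quad\text{for all }j\text{ and }t\in\{1,\rho\}.$$
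Use Eqs. (4), (6), (16) and (21) at both penalties. They show that all but an $o_P(1)$ fraction of the $q$ active pairs $(b,v)$ are served at $\lambda$.

The penalties at which a given pair is served form a blind interval. The active pairs are within total variation distance $q^2/m$ of an independent uniform sample from all pairs. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the two endpoints of these intervals. It shows that the served fractions in the sample and among all pairs differ by $o_P(1)$, uniformly in $\lambda$.

Since $\mathcal V$ is finite, all but $o_P(m)$ blocks are thus served for every $v$. Each such block has $\|H_b\|_F^2\ge\lambda^2\Phi''$. Lemma 4 and $\|\zeta\|^2=(1+o_P(1))qs_0^2$ now give
$$\lambda^2\le(1+o_P(1))\,\frac{n^2\|E_1\|_F^2}{m\Phi''}\le(1+o_P(1))\,\frac{2\Phi'}{\Phi''}\,\|\zeta\|^2\|E_1\|_F^2\log p.\tag{22}$$

In particular $E_1\ne0$. Divide $E,u,\theta,\lambda$ by the blind scalar $\|E_1\|_F$, so that $\|E_1\|_F=1$. Eqs. (20) and (22) then give $\|E\|_F^2\le\log p$, except on an event of vanishing probability. By Eq. (18),
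$$\|E_1\|^2\le p^{2\nu}/n.\tag{23}$$

From now on $u$ is the vector at the smaller penalty, and $g=Z_A\zeta/\|\zeta\|$. Eq. (23) is a blind event, and on it Lemma 2(c) gives $\|E_1g\|=1+o_P(1)$. Moreover,
$$\|\Pi u-E_1Z_A\zeta\|=\|\Pi\hat MZ_A\theta\|=O_P(q\lambda/\sqrt R)=o_P(p^{-\nu}).$$

Rescale $u$ so that $\|\Pi u\|=1$. We have shown that, up to an event of vanishing probability, attaining ratio $\rho$ implies the following event $\mathcal E$:

- Eq. (23) holds and $\frac12\le\|E_1g\|\le2$.
- There is a vector $u$ with
$$\|\Pi u\|=1,\qquad\Big\|\Pi u-\frac{E_1g}{\|E_1g\|}\Big\|\le p^{-\nu},\qquad\|X^\top u\|_\infty\le\sqrt{2\gamma\log p}.$$
- This vector has the form
$$u=B_1Z_A\theta_1+B_2Z_A\theta_2+B_3\theta_3,\tag{24}$$
with all entries of the $B_i$ and $\theta_i$ bounded by $p$. Here $B_1=E$, $B_2=\hat M$, and $B_3$ is a blind $n\times r$ orthonormal matrix whose range contains that of $I-T$.

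**Step 3: the event $\mathcal E$ is unlikely.** Suppose $\mathbb P(\mathcal E)\ge c_0>0$ along a subsequence. Give the groups $A_1,\dots,A_G$ independent coefficient vectors. With probability at least $c_0/2$, the event $\mathcal E$ holds for at least $c_0G/2$ groups. These groups share the same $\Pi,E_1,B_1,B_2,B_3$.

The corresponding vectors $g_1,\dots,g_G$ are independent standard Gaussians. By a union bound, with probability tending to one,
$$\|[g_\ell]_{\ell\in J}\|^2\le C(n+|J|\log p)\quad\text{for all }J.$$
Fix a group $\ell$ satisfying $\mathcal E$, and let $J=\{\ell':|\langle E_1g_{\ell'},E_1g_\ell\rangle|>p^{-\nu}\}$. Since $\|E_1^\top E_1g_\ell\|^2\le4p^{2\nu}/n$,
$$|J|\,p^{-2\nu}\le C(n+|J|\log p)\,p^{2\nu}/n.$$
As $4\nu<1/2$, this gives $|J|\le Cp^{4\nu}$. We can therefore greedily select $D=\lceil p^{1-5\nu}\rceil$ groups whose vectors $u_\ell$ satisfy
$$\|\Pi u_\ell\|=1,\qquad|\langle\Pi u_\ell,\Pi u_{\ell'}\rangle|\le7p^{-\nu}\quad(\ell\ne\ell'),\tag{25}$$
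together with $\|X^\top u_\ell\|_\infty\le\sqrt{2\gamma\log p}$. We show that the spare blocks rule out every such tuple.

Condition on the permutation and the non-spare blocks, whose entries we may assume bounded by $p$. Let $\mathcal U$ consist of all $D$-tuples of the form (24), over all choices of $D$ groups, common matrices $B_i$ and group-specific vectors $\theta_i$, that satisfy Eq. (25) for some orthogonal projection $\Pi$. This set does not depend on the spare blocks. Counting parameters shows that it contains a $p^{-1}$-net, in the norm $\max_\ell\|u_\ell\|$, of size at most
$$2^G\exp\big(O((n^2+Gr)\log p)\big)=\exp(p^{1+o(1)}).$$

Fix a tuple in the net. Let $z\sim\mathcal N(0,I_n)$, $x=\sqrt{2\gamma\log p}$ and $\varrho=7p^{-\nu}$. Anderson's inequality lets us replace $u_\ell$ by $\Pi u_\ell$ in an upper bound, and Slepian's inequality lets us raise all correlations to $\varrho$. With independent standard normal variables $z_0,\dots,z_D$,
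$$\begin{aligned}
\mathbb P\big(\max_\ell|z^\top u_\ell|\le x+1\big)&\le\mathbb P\big(\sqrt\varrho\,z_0+\sqrt{1-\varrho}\,\max_{\ell\ge1} z_\ell\le x+1\big)\\
&\le e^{-1/(2\varrho)}+\mathbb P\big(\sqrt{1-\varrho}\,z_1\le x+2\big)^D\\
&\le e^{-p^\nu/14}+\exp(-p^{1-5\nu-\gamma-o(1)}).
\end{aligned}$$
Since $1-5\nu-\gamma=2\nu$, this is at most $\exp(-p^{\nu-o(1)})$.

The spare blocks supply at least $m/2$ independent columns of $X$ with the law of $z$. All of them obey the bound $x+1$ with probability at most $\exp(-p^{1+\nu-o(1)})$, which survives the union bound over the net. These columns have norm at most $p$ with probability tending to one, so passing from $\mathcal U$ to the net changes each inner product by at most $1$.

Thus, with probability tending to one, no tuple in $\mathcal U$ has $\max_\ell\|X^\top u_\ell\|_\infty\le x$. This contradicts the selection above. Hence $\mathbb P(\mathcal E)\to0$, and the probability of attaining ratio $\rho$ tends to zero. ∎
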